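# Enumerating Prime Implicants when Satisfiability is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon (1995) showed that the prime implicants of a Horn expression can be listed in time $N^{O(\log^2 N)}$, where $N$ is the combined size of input and output. He left open whether this task reduces to the hypergraph transversal problem. We study it for all *tractable* classes of CNF expressions, those in which satisfiability under a partial assignment is decidable in polynomial time.

Our main result is a pair of matching bounds. Every tractable class, including Horn expressions, admits an $N^{O(\log N/\log\log N)}$ algorithm. Under the Exponential Time Hypothesis (ETH), some tractable class admits no $N^{o(\log N/\log\log N)}$ algorithm. Under ETH, enumeration for this class, which is not Horn, is therefore strictly harder than computing hypergraph transversals.

We also reduce the problem to hypergraph transversals for Horn expressions whose rules have bounded bodies, and for acyclic definite Horn expressions. In particular, Horn expressions of bounded clause width have an output polynomial algorithm. The existence of a reduction for unrestricted Horn expressions remains open.

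## 1. Introduction

A prime implicant of a knowledge base is a minimal set of literals which guarantees that the knowledge base holds. Listing all of them is a classical step in logic minimization (Blake, 1937; Quine, 1955). For arbitrary CNF expressions the task is at least as hard as satisfiability, since an unsatisfiable expression has an empty list. This paper asks how much difficulty remains when satisfiability is easy.

The question comes from Khardon's (1995) work on translating Horn expressions into characteristic models. That translation is now known to have no output polynomial algorithm unless P = NP (Babin, 2026). Khardon also considered a relaxation: list all the prime implicants, and read the characteristic models off the list. He solved it in time $N^{O(\log^2N)}$, but found no reduction to the monotone case, which is the hypergraph transversal problem HTR. Quasi-polynomial algorithms for other special classes were given by Eiter, Ibaraki, and Makino (2002).

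The monotone case is now well understood. The bound $N^{O(\log N/\log\log N)}$ of Fredman and Khachiyan (1996) was recently improved to $N^{O(\sqrt{\log N/\log\log N})}$ by Elbassioni, Gajjala, and Ray (2026). This is optimal under ETH (Kobayashi, Kurita, & Wasa, 2026).

One might expect satisfiability and HTR to be the only two sources of difficulty in listing prime implicants. We show that, under ETH, they are not. The Fredman–Khachiyan exponent, which is too large for monotone expressions, is exactly the worst case over tractable classes.

### 1.1 An Example

A term implies a CNF expression when it shares a literal with every clause. Thus
$$(a\to b)(bc\to d)=(\bar a\vee b)(\bar b\vee\bar c\vee d)$$
has the prime implicants $\bar a\bar b$, $\bar a\bar c$, $\bar ad$, $b\bar c$, and $bd$. These are minimal transversals of the two clauses. A sixth minimal transversal, $\{b,\bar b\}$, is contradictory and must be discarded.

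Computing transversals and discarding the contradictory ones can be exponentially wasteful. The expression
$$(x_1\to x_2)(x_2\to x_3)\cdots(x_n\to x_1)$$
has $2^n$ minimal transversals and only two prime implicants. An efficient algorithm has to avoid the contradictory ones, and a satisfiability test is the obvious tool for doing so.

### 1.2 Overview of the Paper

The results are collected in the following table.

| Input expressions | Complexity of listing the prime implicants |
|---|---|
| Horn, bounded clause width | output polynomial |
| Horn, bounded rule bodies, arbitrary negative clauses | equivalent to HTR |
| Acyclic definite Horn | equivalent to HTR |
| Any tractable class, including all Horn expressions | $N^{O(\log N/\log\log N)}$ |
| One explicit tractable class | not $N^{o(\log N/\log\log N)}$, under ETH |

The general algorithm extends the frequency argument of Fredman and Khachiyan (1996) to non-monotone expressions. Its branching step is related to the monotone decompositions of Elbassioni (2008) and Boros and Makino (2009).

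The lower bound is the main construction. Like that of Kobayashi et al. (2026), it is a reduction of subexponential size from 3SAT. It has to produce smaller instances than theirs while keeping satisfiability easy under *every* partial assignment. It borrows three ideas from query and communication complexity:

- set systems that can be almost entirely hit while avoiding any small forbidden set (Balodis, Ben-David, Göös, Jain, & Kothari, 2021);
- certificates written inside the input (Aaronson, Ben-David, & Kothari, 2016);
- the sink function of a tournament (Chattopadhyay, Mande, & Sherif, 2020).

It also uses the subspace design argument of Guruswami and Kopparty (2016).

Section 2 fixes notation. Section 3 proves the matching bounds. Section 4 treats reductions to HTR, and Section 5 concludes.

## 2. Preliminaries

We consider functions on $\{0,1\}^n$ and identify a function with its set of models. Clauses are non-tautological. Logarithms are to base two, and $[k]=\{1,\dots,k\}$.

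### 2.1 Cubes and Consensus

The models of a consistent term form a *cube*, and we identify the two. A cube *fixes* the variables in its term, and the other variables are *free*. Two cubes are disjoint exactly when they *conflict*, that is, fix some variable to opposite values. The prime implicants of $f$ are the maximal cubes contained in $f$. Given a CNF expression for $f$, any cube contained in $f$ can be enlarged to a prime implicant in polynomial time.

If two cubes conflict in exactly one variable, their *consensus* consists of all their literals on the other variables. It is contained in their union. A list $D$ of cubes is *saturated* if every consensus of two members is contained in a member.

**Claim 1 (Blake, 1937; Quine, 1955)** *If $D$ is saturated, every cube contained in $\bigcup D$ is contained in a member of $D$.*

**Proof:** Let $Q$ be a minimal counterexample. It has a free variable, and its two halves lie in members $A$ and $A'$. Neither member contains $Q$, so they fix this variable to opposite values. All their other literals belong to $Q$. Their consensus therefore contains $Q$, a contradiction. ∎

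For saturated $D$ we can thus test in polynomial time whether a cube has a point outside $\bigcup D$. We can find such a point by fixing one variable at a time. Also, a saturated list of prime implicants which covers $f$ contains all the prime implicants of $f$.

### 2.2 The Computational Problems

**Definition 1** *A class $\mathcal C$ of CNF expressions is* tractable *if a polynomial time algorithm decides, for $C\in\mathcal C$ and a cube $R$, whether $R$ contains a model of $C$.*

Every class that has polynomial time satisfiability and is closed under substituting constants is tractable. Horn expressions are an example. We study two problems.

**EPI($\mathcal C$):** Enumerating Prime Implicants
Input: an expression $C\in\mathcal C$.
Output: all the prime implicants of $C$.

**HTR:** Hypergraph Transversals
Input: a hypergraph.
Output: all its minimal transversals.

HTR is EPI for monotone expressions or, after renaming, for expressions with only negative literals.

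### 2.3 Running Times and Reductions

Algorithms are deterministic. We write $N\ge n$ for the combined length of input and output. An algorithm is *output polynomial* if it runs in time $N^{O(1)}$.

A problem *reduces to HTR* if it has an output polynomial algorithm with an HTR subroutine. A call may ask for all the minimal transversals or for at most a given number of them. It is charged the length of its input and its answer. A problem is *equivalent to HTR* if there are reductions in both directions.

ETH states that, for some $\delta>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ (Impagliazzo & Paturi, 2001). We use two earlier results on HTR.

**Theorem 1 (Elbassioni et al., 2026)** *Given a hypergraph and some of its minimal transversals, of total length $N$, one can find another minimal transversal or determine that none exists in time $N^{O(\sqrt{\log N/\log\log N})}$.*

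Their algorithm tests duality and returns a distinguishing assignment. Shrinking that assignment gives the new minimal transversal.

**Theorem 2 (Eiter & Gottlob, 1995)** *For every fixed bound on the edge size, HTR has an output polynomial algorithm.*

## 3. Matching Bounds for Tractable Classes

**Theorem 3**
*(a) For every tractable class $\mathcal C$, EPI($\mathcal C$) can be solved in time $N^{O(\log N/\log\log N)}$.*
*(b) There is a tractable class $\mathcal C^\ast$, recognizable in polynomial time, such that under ETH, EPI($\mathcal C^\ast$) cannot be solved in time $N^{o(\log N/\log\log N)}$.*

Part (a) follows from Lemma 1. For part (b), Section 3.2 defines a function for each 3CNF expression. Sections 3.3 and 3.4 show that this function has a short CNF expression and that its satisfiability is easy.

### 3.1 The Algorithm

**Lemma 1** *Let $C$ belong to a fixed tractable class, and let $D$ be a saturated list of implicants of $C$. Put $m=\max\{16,\,n+|C|+|D|\}$, where $|C|$ is the number of clauses. In time $m^{O(\log m/\log\log m)}$ one can find a model of $C$ outside $\bigcup D$ or determine that none exists.*

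**Proof:** Let $\mathcal A_0$ consist of the cubes falsifying the individual clauses of $C$, and let $\mathcal A_1=D$. Every member of $\mathcal A_0$ conflicts with every member of $\mathcal A_1$. We seek an *uncovered* point, one lying in no member of either family.

For a cube $Q$, let $\mathcal A_e(Q)$ be the members of $\mathcal A_e$ that meet $Q$, and put $v(Q)=|\mathcal A_0(Q)|\,|\mathcal A_1(Q)|$. Let $\varepsilon=1/\lceil\sqrt{\log m}\rceil$. A literal is *frequent* if, for some $e\in\{0,1\}$, it occurs in at least an $\varepsilon$ fraction of $\mathcal A_e(Q)$. Starting from the whole space, we search a cube $Q$ as follows.

1. Suppose $v(Q)=0$. If $\mathcal A_1(Q)$ is empty, use tractability to find a model in $Q$, if there is one. If $\mathcal A_0(Q)$ is empty, use Claim 1.
2. Otherwise, if both literals of some free variable of $Q$ are frequent, search the two halves of $Q$ determined by that variable.
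3. Otherwise, choose $y\in Q$ such that, for every free variable, the literal falsified by $y$ is not frequent. Return $y$ if it is uncovered. If it is covered, consider every $A\in\mathcal A_0(Q)\cup\mathcal A_1(Q)$ and every free variable $i$ of $Q$ that $A$ fixes to $y_i$. Search $Q\cap A^i$, where $A^i$ is $A$ with its literal on $i$ negated.

Only step 3 needs a correctness argument. Suppose $y$ is covered, and let $x$ be an uncovered point of $Q$ closest to $y$. Flip a coordinate $i$ on which they differ. The resulting point lies in some member $A$. Since $x\notin A$, this member fixes $i$ to $y_i$, and $x\in Q\cap A^i$.

We now bound the number of calls. In step 2, each half has $v\le(1-\varepsilon)v(Q)$. In step 3, let $A\in\mathcal A_e$. A member of $\mathcal A_{1-e}$ that meets $A^i$ can conflict with $A$ only at $i$. It therefore contains the literal on $i$ falsified by $y$. Thus step 3 makes at most $m^2$ calls, each with $v<\varepsilon v(Q)$.

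For $c=\lceil4\log m/\log\log m\rceil$ we have
$$2(1-\varepsilon)^c\le1\qquad\text{and}\qquad m^2\varepsilon^c\le1 .$$
So the sum of $v^c$ over the calls at one depth does not increase with the depth. Each depth has at most $m^{2c}$ calls with $v>0$, and each of them has at most $m^2$ children. The depth is at most $n$, since each recursive call fixes a new variable. ∎

**Proof of Theorem 3(a):** Maintain a list $D$ of prime implicants, initially empty. If some consensus is contained in no member, enlarge it to a prime implicant and add it. Otherwise apply Lemma 1, enlarge the model it returns to a prime implicant, and add that. When no model is returned, $D$ is complete by Claim 1. ∎

### 3.2 The Hard Functions

Let $\varphi$ be a 3CNF expression. We construct a function with two kinds of models. The *solutions* encode satisfying assignments of $\varphi$. The *escapes* are excused from almost all the constraints, and have few prime implicants. Comparing the list of prime implicants with the escapes will then decide $\varphi$.

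Tractability is the difficulty. If a short term could exclude all the escapes and keep all the solutions, then satisfiability under that term would already decide $\varphi$. We arrange that any term which excludes the escapes but keeps a solution reveals almost all of that solution. Each non-model must nevertheless be rejected by a clause from a small family.

We will twice use the following form of the method of conditional expectations.

**Claim 2** *Let $\lambda\ge2$ and $L\ge1$ be integers. Let $\mathcal S$ be a nonempty family of subsets of a finite set $\Omega$, each of density at most $1/(\lambda L)$. In time polynomial in $|\Omega|$, $|\mathcal S|$, $L$, and $\log\lambda$, one can find a sequence of $L$ elements of $\Omega$ with at most $\log_\lambda(3|\mathcal S|)$ entries in any one member of $\mathcal S$.*

**Proof:** Consider $\sum_{S\in\mathcal S}\lambda^{c(S)}$, where $c(S)$ counts the entries chosen so far that lie in $S$. Appending a uniformly random element multiplies this sum by at most $1+1/L$ in expectation. Always append the element which minimizes it. The final sum is less than $3|\mathcal S|$. ∎

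**Parameters.** Let $k$ be a sufficiently large power of two, and put
$$b=\Big\lfloor\frac k{\log k}\Big\rfloor,\qquad a=3\log k,\qquad t=\Big\lfloor\frac b{16a}\Big\rfloor,\qquad \mu=at,\qquad \nu=\frac{k\mu}{32}.$$
Thus $2\mu\le b/8$ and $\nu=\Theta(k^2/\log k)$. We take $k$ large enough that $t\ge12a$. Choose the least admissible $k$ for which $\varphi$ has at most $\nu$ variables, and add unused variables to make exactly $\nu$. This increases their number by at most a constant factor. We assume that $\varphi$ has no repeated clauses.

**Cells.** There are $k$ *cells*, each with *players* $1,\dots,b$. A cell has two kinds of variables.

- For each pair of players, a *match* variable says which of the two wins.
- For each player, a *table* holds $k$ numbers of $\log k$ bits each.

We call the table of player $i$ in cell $j$ table $(j,i)$. A cell has $L\le k^3=2^a$ variables.

**Encoding an assignment.** Let $F$ be the field with $2^a$ elements, and let $\gamma$ generate its multiplicative group. View an assignment to $\varphi$ as the coefficients of a polynomial $\pi\in F[X]$ of degree less than $kt/32$. Its $j$th *block* is
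$$\beta_j(\pi)=\big(\pi(\gamma^{(j-1)t}),\dots,\pi(\gamma^{jt-1})\big)\in F^t\cong\mathbb F_2^{\mu}.$$

Apply Claim 2 with $\Omega=\mathbb F_2^\mu$ and $\lambda=2^{2a}$, taking for $\mathcal S$ the subspaces of codimension $3a$. There are at most $2^{3a\mu}$ of them. We obtain vectors $w_1,\dots,w_L$, of which at most $3\mu/2+1<2\mu$ lie in any such subspace. Hence
$$\text{any }2\mu\text{ of the vectors }w_l\text{ span a subspace of codimension less than }3a.\tag{1}$$
In the encoding of $\pi$, variable $l$ of cell $j$ has the value $\langle w_l,\beta_j(\pi)\rangle$. This value is the parity of a subset of the variables of $\varphi$.

**Constraints.** The function is defined on the variables of $\varphi$, the cell variables, and auxiliary variables holding the partial sums of these parities. The *constraints* are:

- the clauses of $\varphi$;
- the equations defining each partial sum from the preceding one;
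- the equations setting each cell variable equal to its final sum.

There are $M=k^{O(1)}$ constraints. Each has at most three variables, of which at most one belongs to a cell. Let $S$ be the set of *solutions*, the points satisfying all the constraints. They correspond one to one to the models of $\varphi$.

**Pads.** A *quorum* is a set $W$ of exactly $3k/4$ cells. Choose $p=O(\log k)$ with $4^p\ge2M$. Apply Claim 2 with $\Omega=[k]^p$, $\lambda=2$, and the sets $([k]\setminus W)^p$ for all quorums $W$, to choose one tuple of cells for each of the $M$ constraints.

The *pad* of a constraint consists of the cells in its tuple, together with the cell of its cell variable if it has one. A constraint is *active* for $W$ if its pad is disjoint from $W$. For every quorum $W$,
$$\text{at most }k+2\text{ constraints are active, and they use no variable of a cell in }W.\tag{2}$$

**Escapes.** The *code* of a quorum $W$ is the sequence $(|W\cap[1]|,\dots,|W\cap[k]|)$. For a player $i$ and a quorum $W$, let $E(i,W)$ be the cube requiring, in every cell $j\in W$, that

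- player $i$ wins all of its matches, and
- table $(j,i)$ holds the code of $W$.

Let $G(i,W)$ consist of the points of $E(i,W)$ that satisfy all the constraints active for $W$. The set of escapes and the function itself are
$$G=\bigcup_{i,W}G(i,W),\qquad f_\varphi=G\cup S .$$
The vectors and pads are found in time $2^{O(k)}$, since $a\mu=O(k)$.

**Lemma 2** *The function $G$ has $2^{O(k)}$ prime implicants. In time $2^{O(k)}$ one can decide whether a cube meets $G$, and whether it is contained in $G$.*

**Proof:** Two quorums share at least $k/2$ cells. If $(i,W)\ne(i',W')$, then $E(i,W)$ and $E(i',W')$ conflict in each shared cell: in a match if $i\ne i'$, and in a table otherwise. Distinct sets $G(i,W)$ are therefore at Hamming distance at least two. A cube is connected under single flips, so a cube contained in $G$ lies in one $G(i,W)$.

By (2), $G(i,W)$ is the conjunction of a term with a function of at most $3k+6$ other variables. It has at most $3^{3k+6}$ prime implicants, and both tests can be performed on it by exhaustive search. There are at most $b2^k$ pairs $(i,W)$. ∎

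### 3.3 A Short CNF Expression

A non-model violates some constraint. To reject it, we must also exclude the escapes that are excused from this constraint. Their quorums meet its pad, so it suffices to examine the $O(\log k)$ cells of the pad. In each of them, the matches eliminate all but one player. The next lemma eliminates the last player.

Put $q=2(p+1)\log k+3=O(\log^2k)$.

**Lemma 3** *Let $x\notin G$, let $j$ be a cell, and let $i$ be a player. Some cube with at most $q$ literals contains $x$ and is disjoint from $G(i,W)$ for every quorum $W\ni j$.*

**Proof:** Let $z_1,\dots,z_k$ be the entries of table $(j,i)$ in $x$, and put $z_0=0$. To *read position $l$* means to fix entries $l-1$ and $l$ of this table as in $x$, or only entry $1$ when $l=1$. Suppose a cube reads position $l$ and meets $G(i,W)$, where $j\in W$. Then
$$z_{l-1}=|W\cap[l-1]|\qquad\text{and}\qquad z_l=|W\cap[l]| .\tag{3}$$

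If some difference $z_l-z_{l-1}$ is outside $\{0,1\}$, read position $l$. If $z_k\ne3k/4$, read position $k$. In either case (3) is impossible.

Otherwise the table holds the code of a quorum $U$. Since $x\notin G(i,U)$, one of two cases occurs.

*Case 1: in some cell $l\in U$, player $i$ loses a match, or table $(l,i)$ differs from table $(j,i)$.* Read position $l$, and fix as in $x$ either the lost match or a pair of differing table bits. If this cube meets $G(i,W)$ with $j\in W$, then $l\in W$ by (3). But then $i$ wins all its matches in cell $l$ and the two tables are equal, a contradiction.

*Case 2: $x$ violates a constraint that is active for $U$.* Fix the variables of this constraint as in $x$, and read all the positions in its pad. If this cube meets $G(i,W)$ with $j\in W$, then by (3) the pad is disjoint from $W$. The violated constraint is then active for $W$, a contradiction. ∎

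**Lemma 4** *A CNF expression for $f_\varphi$ can be constructed in time $2^{O(k)}$.*

**Proof:** In a cell, let player 1 meet player 2, let the winner meet player 3, and so on. Each sequence of outcomes defines a *knockout cube*. The $2^{b-1}$ knockout cubes of a cell cover the space. In each of them, every player except the final winner has lost a match.

A *candidate* is a nonempty intersection of the following cubes:

- a cube fixing the variables of one constraint so as to violate it;
- for each cell in the pad of this constraint, one knockout cube of that cell and one arbitrary cube with at most $q$ literals.

There are $k^{O(1)}$ variables, so the number of candidates is at most
$$8M\big(2^{b}\cdot2^{O(\log^3k)}\big)^{p+1}=2^{O(k)} .$$
No candidate meets $S$. Using Lemma 2, keep the candidates which do not meet $G$, and negate each of them to get a clause. All these clauses are implied by $f_\varphi$.

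Conversely, let $x\notin f_\varphi$, and choose a constraint $c$ that $x$ violates. For each cell $j$ in the pad of $c$, take the knockout cube containing $x$. Take also the cube given by Lemma 3 for $j$ and the final winner. Together with the violation of $c$, these form a candidate containing $x$.

This candidate is disjoint from every $G(i,W)$. If $W$ misses the pad, then $c$ is active for $W$ and is violated. If $W$ contains a cell $j$ of the pad, then either $i$ has lost a match in $j$, or $i$ is the final winner and Lemma 3 applies. So $x$ falsifies one of our clauses. ∎

### 3.4 Satisfiability is Easy

For a cube $R$, call a cell *rich* if $R$ fixes at least $b/8$ of its variables. Call $R$ *informative* if it has at least $k/8$ rich cells. Every $E(i,W)$ is informative.

**Lemma 5** *A cube which meets $S$ and is disjoint from $G$ is informative.*

**Proof:** Let $R$ be such a cube, and let $x\in R\cap S$. Say that $R$ *blocks* $(j,i)$ if it fixes a bit of table $(j,i)$, or fixes a match in cell $j$ as lost by $i$. Each fixed variable blocks at most one pair.

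Suppose $R$ is not informative. A rich cell has at most $b$ blocked pairs, and any other cell has fewer than $b/8$. The total is less than $(k/8)b+k(b/8)=kb/4$. Hence some player $i$ is unblocked in all the cells of some quorum $W$.

Overwrite $x$ with the values prescribed by $E(i,W)$. The new point is still in $R$. By (2) it still satisfies the constraints active for $W$. It therefore lies in $R\cap G$, a contradiction. ∎

**Lemma 6** *Whether an informative cube meets $S$ can be decided in time $2^{O(k)}$.*

**Proof:** The fixed cell variables give linear equations over $\mathbb F_2$ in the variables of $\varphi$. We show that this system has at most $2^{O(\log^2k)}$ solutions. They can then be listed by Gaussian elimination, extended to all the variables, and checked against $\varphi$ and the cube.

Put $d=3a$, and let $\pi$ be the difference of two solutions of the system. For a rich cell $j$, (1) confines $\beta_j(\pi)$ to a fixed $\mathbb F_2$-space of dimension less than $d$. Let $V_j\subseteq F^t$ be the $F$-span of this space, so that $\dim_FV_j<d$. Let $V$ be the $F$-space of polynomials of degree less than $kt/32$ whose $j$th block lies in $V_j$ for every rich $j$. It suffices to prove $\dim_FV<2d$, since then $|V|\le2^{2da}$.

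We follow Guruswami and Kopparty (2016). Suppose $V$ has a subspace with basis $\pi_1,\dots,\pi_{2d}$, and put
$$\Delta(X)=\det\big(\pi_u(\gamma^{v}X)\big)_{1\le u\le2d,\ 0\le v<2d}.$$
A change of basis multiplies $\Delta$ by a nonzero constant. Take a basis of monic polynomials with distinct degrees $e_u$. The coefficient of $X^{\sum e_u}$ in $\Delta$ is a Vandermonde determinant in the distinct elements $\gamma^{e_u}$. Thus $\Delta\ne0$. Its degree is less than $2d\cdot kt/32=dkt/16$.

For a rich cell $j$, we can instead choose the basis so that $d$ of its members have zero $j$th block, because $\dim_FV_j<d$. Their rows vanish at $X=\gamma^{(j-1)t+l}$ for $0\le l\le t-2d$. Each of these points is a root of $\Delta$ of multiplicity at least $d$. Since $t\ge4d$, there are more than $t/2$ of them per rich cell. They are all distinct, because $\gamma$ has order $k^3-1>kt$. So $\Delta$ has at least $(k/8)(t/2)d=dkt/16$ roots counted with multiplicity, a contradiction. ∎

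**Proof of Theorem 3(b):** Let $C_\varphi$ be the expression of Lemma 4, preceded by $2^k$ unit clauses on fresh variables. The signs of these clauses spell a padded description of $\varphi$. They add the same literals to every prime implicant and have no other effect. The length of $C_\varphi$ is between $2^k$ and $2^{O(k)}$, so time $2^{O(k)}$ is polynomial in this length.

Let $\mathcal C^\ast$ consist of all the expressions $C_\varphi$. Membership is tested by reading $\varphi$ and repeating the construction.

To decide whether a cube $R$ contains a model, first check it against the unit clauses and discard their variables. If $R$ meets $G$, answer Yes. Otherwise, if $R$ is not informative, answer No, which is correct by Lemma 5. In the remaining case apply Lemma 6. Hence $\mathcal C^\ast$ is tractable.

Suppose EPI($\mathcal C^\ast$) has an algorithm with running time $N^{o(\log N/\log\log N)}$. If $\varphi$ is unsatisfiable then $f_\varphi=G$, and $N=2^{O(k)}$ by Lemma 2. The algorithm then stops within
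$$2^{o(k^2/\log k)}=2^{o(\nu)}$$
steps. For any fixed $\delta>0$ and all large $\nu$, we can therefore decide $\varphi$ as follows.

1. Apply Lemma 6 to every $E(i,W)$. If one of them contains a solution, then $\varphi$ is satisfiable. Otherwise $S\cap G=\emptyset$.
2. Run the algorithm on $C_\varphi$ for $2^{\delta\nu}$ steps. If it does not stop, then $\varphi$ is satisfiable.
3. If it stops, then $\varphi$ is satisfiable exactly when some output term is not contained in $G$. Test this by Lemma 2.

The total time is $2^{O(\delta\nu)+O(k)}$. Since $\delta$ is arbitrary and $k=o(\nu)$, this contradicts ETH. ∎

Step 3 uses only that the output is a DNF expression for $C_\varphi$. So the lower bound also holds for producing *any* equivalent DNF expression, even when $N$ counts all the prime implicants.

## 4. The Relation to Hypergraph Transversals

Theorem 3 shows that, under ETH, tractability alone cannot give a reduction to HTR.

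**Corollary 1** *Under ETH, EPI($\mathcal C^\ast$) does not reduce to HTR.*

**Proof:** Implementing the calls of a reduction by Theorem 1 would solve EPI($\mathcal C^\ast$) in time $N^{O(\sqrt{\log N/\log\log N})}$, contrary to Theorem 3(b). ∎

We now use the structure of Horn expressions to obtain reductions in two cases.

### 4.1 Prime Implicants of Horn Expressions

Identify an assignment with its set of true variables. A Horn expression $H$ consists of *rules* $B\to h$, with *body* $B$ and *head* $h\notin B$, and of *negative clauses*, each of which forbids some set $B$ to be entirely true. It is *definite* if it has no negative clauses. Put
$$T(Y)=\{h: B\to h\text{ is a rule and }B\subseteq Y\}.$$
Let $cl(Y)$ be the closure of $Y$ under the rules. If $Y$ is contained in a model, then $cl(Y)$ is the least model containing $Y$.

A cube is an interval $[P,X]=\{Y:P\subseteq Y\subseteq X\}$, and we call $P$ its *positive part*. A term implies a clause exactly when they share a literal, so
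$$[P,X]\subseteq H\iff X\text{ satisfies the negative clauses and }T(X)\subseteq P.\tag{4}$$
In particular, if an implicant $[P,X]$ contains $Y$, then $T(Y)\subseteq P\subseteq Y$.

For a set $Q$, the procedure $\mathrm{Expand}(Q)$ finds all the maximal $X\supseteq Q$ with $[Q,X]\subseteq H$, and outputs $[T(X),X]$ for each of them. This takes one call to HTR. Indeed, by (4), the complements of these sets $X$ are the minimal transversals of the sets $B\setminus Q$, where $B$ ranges over the forbidden sets and the bodies of rules with head outside $Q$.

**Lemma 7**
*(1) The outputs of $\mathrm{Expand}(Q)$ are distinct prime implicants of $H$.*
*(2) If $Y$ is a model and $T(Y)\subseteq Q\subseteq Y$, then some output contains $Y$. If $Q=T(Y)$, this output has positive part $Q$.*
*(3) Every prime implicant $[P,X]$ is an output of $\mathrm{Expand}(P)$.*

**Proof:** (1) By (4), $[T(X),X]$ is an implicant whose positive part cannot be reduced. If $X$ could be enlarged in this implicant, it could be enlarged in $[Q,X]$.

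(2) By (4), $[Q,Y]\subseteq H$. Enlarge $Y$ to a maximal $X$ with $[Q,X]\subseteq H$. Then $T(Y)\subseteq T(X)\subseteq Q\subseteq Y\subseteq X$.

(3) Primality gives both $P=T(X)$ and the maximality of $X$. ∎

For the first example of Section 1.1, $\mathrm{Expand}(\emptyset)$ gives $\bar a\bar b$ and $\bar a\bar c$, while $\mathrm{Expand}(\{b\})$ gives $b\bar c$. By part (1), no call has too large an answer. It remains to find a polynomial number of sets $Q$ which together produce everything.

### 4.2 Short Rules

**Theorem 4** *Fix $r\ge1$. For Horn expressions whose rules have bodies of size at most $r$, EPI is equivalent to HTR. If the negative clauses also have bounded size, EPI has an output polynomial algorithm.*

**Proof:** Expressions without rules already give HTR. For the other direction, maintain a list $D$ of prime implicants, kept saturated as in Section 3.1. Call $\mathrm{Expand}(cl(Q_0))$ for every set $Q_0$ which is a union of at most $2r$ positive parts of members of $D$ and at most $r$ further variables. Add the outputs to $D$, and continue until all such sets have been tried. This makes $N^{O(r)}$ calls. If all the clauses have bounded size, Theorem 2 applies to each call.

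By Claim 1 it suffices to show that the final list covers every model. Suppose it does not, and let $Y$ be minimal among the models it misses. Call a positive part of a member of $D$ *available* if it is contained in $Y$. We find a permitted $Q_0\subseteq Y$ with $T(Y)\subseteq cl(Q_0)$. This contradicts Lemma 7(2).

*Case 1: $Y\setminus T(Y)$ contains distinct elements $j_0,\dots,j_r$.* Each $Y\setminus\{j_l\}$ is a model, and is covered by the minimality of $Y$. So $T(Y\setminus\{j_l\})$ lies in an available part $P_l$. Every rule body omits one of $j_0,\dots,j_r$. Hence $T(Y)\subseteq P_0\cup\dots\cup P_r$, and we take this union as $Q_0$.

*Case 2: $|Y\setminus T(Y)|\le r$.* If $T(Y)$ lies in an available part, take that part. Otherwise let $Z$ be a subset of $T(Y)$ of minimum size $s$ which lies in no available part. For each $h\in Z$ choose a rule with head $h$ whose body lies in $Y$. Let $K$ be the union of these bodies, so that $|K|\le rs$.

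The model $cl(K)\subseteq Y$ is not covered, since a member covering it would have an available positive part containing $Z$. By minimality, $cl(K)=Y$.

If $s\le1$, take $Q_0=K$. If $s\ge2$, then $|K\cap T(Y)|\le2r(s-1)$, so $K\cap T(Y)$ splits into at most $2r$ sets of size less than $s$. Each of them lies in an available part, by the choice of $s$. Let $Q_0$ be the union of these parts with $Y\setminus T(Y)$. Then $K\subseteq Q_0\subseteq Y$, and so $cl(Q_0)=Y$. ∎

Babin's (2026) hardness result for characteristic models holds for definite Horn expressions with bodies of size at most three. For these same expressions, Khardon's relaxation is thus output polynomial. Theorem 4 also gives a classification of constraint languages.

**Corollary 2** *Let $\Gamma$ be a finite set of Boolean relations containing $\{0\}$ and $\{1\}$, and assume $\mathrm P\ne\mathrm{NP}$. The prime implicants of conjunctions of $\Gamma$-constraints can be listed in output polynomial time if and only if $\Gamma$ is Horn, dual Horn, bijunctive, or affine.*

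**Proof:** The first two cases follow from Theorem 4, after negating the variables if necessary. A satisfiable 2CNF expression becomes Horn when its variables are renamed so that some model is the zero assignment. For an affine system, discard the variables whose coefficient is zero in every equation. No two solutions of the remaining system are adjacent, so they are its prime implicants, and linear algebra lists them.

In all other cases satisfiability is NP-complete (Schaefer, 1978). An output polynomial algorithm, stopped at its time bound for an empty output, would decide it. ∎

### 4.3 Acyclic Rules

A Horn expression is *acyclic* if its variables can be ordered so that every head follows all the variables of its body. Here the bodies may be arbitrarily large.

**Theorem 5** *For acyclic definite Horn expressions, EPI is equivalent to HTR.*

**Proof:** Given a nonempty hypergraph, form the rules $B\to z$ for all its edges $B$, where $z$ is a new variable. The prime implicants are $z$ and the negative terms given by the minimal transversals. So HTR reduces to this problem.

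For the converse, let $x_1,\dots,x_n$ be a suitable order. Let $H_i$ consist of the rules with heads among $x_1,\dots,x_i$, viewed as an expression on these variables. It is obtained from $H$ by setting the later variables to 1. Each of its prime implicants is the restriction of one of $H$, so it has no more of them than $H$ does.

Let $[P,X]$ be a prime implicant of $H_{i+1}$. Then $Y=X\setminus\{x_{i+1}\}$ is a model of $H_i$, and in $H_i$ we have $T(Y)=P\setminus\{x_{i+1}\}$. By Lemma 7(2), this set is the positive part of a prime implicant of $H_i$.

By Lemma 7(3), we thus obtain all the prime implicants of $H_{i+1}$ by expanding $P'$ and $P'\cup\{x_{i+1}\}$ in $H_{i+1}$, for every positive part $P'$ of a prime implicant of $H_i$. We start with the empty term for $H_0$. ∎

## 5. Conclusions

When satisfiability under partial assignments is easy, prime implicants can be listed in time $N^{O(\log N/\log\log N)}$. Under ETH this bound cannot be improved in general. Under the same hypothesis, a satisfiability test together with a hypergraph transversal subroutine does not suffice for output polynomial enumeration.

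For Horn expressions, the upper bound improves Khardon's exponent from $\log^2N$ to $\log N/\log\log N$. We obtained the reduction he sought for rules with bounded bodies and for acyclic definite expressions. We have not settled the unrestricted Horn case, to which our lower bound does not apply. Under ETH its exponent lies between $\sqrt{\log N/\log\log N}$ and $\log N/\log\log N$, up to constant factors, and a reduction to HTR would have to use more than the tractability of Horn satisfiability.
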